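# Listing the Extremal Separators of Temporal Data Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The temporal queries that separate positive from negative data examples are determined by the most specific and the most general ones among them. We ask whether these extremal separators can be listed in time commensurate with their number. Our main result is that, for a bounded number of examples, the most general separating path queries built from conjunction, 'next' and 'eventually' can be listed in incremental quasi-polynomial time. Without 'next', this task is polynomially equivalent to hypergraph dualisation. For interval queries, and for branching queries without 'next', a bound on the number of positive examples suffices for output-quasi-polynomial listing. We also show that, for a bounded number of examples, most specific path separators can be counted, and the existence of a unique most general one decided, in polynomial time. Both questions were open.

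## 1 Introduction

A query separates an example set $E=(E^+,E^-)$ if it holds in every data instance of $E^+$ and in none of $E^-$. The separators in a class $\mathcal Q$ form a version space [Mitchell, 1982]: when there are finitely many, they are the queries lying between a most specific and a most general separator. Jung et al. [2024] studied these extremal separators for queries in linear temporal logic LTL with $\land$, $\bigcirc$ (next) and $\Diamond$ (eventually), concentrating on *path queries*

$$q=\rho_0\land o_1(\rho_1\land o_2(\rho_2\land\dots\land o_m\rho_m)),\tag{1}$$

where $o_i\in\{\bigcirc,\Diamond\}$ and the $\rho_i$ are conjunctions of atoms. They analysed the problems of verifying an extremal separator, computing one, and counting them.

To represent the version space, however, one needs *all* of them. There may be exponentially many, so we ask whether they can be listed in time bounded in terms of the input and the output.

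**Example 1.** Let $\{A(1),B(2),C(3)\}$ and $\{A(2),B(3),C(5)\}$ be positive examples and $\{A(1),C(3),B(4)\}$ a negative one. The only most specific path separator is $\Diamond(A\land\bigcirc(B\land\Diamond C))$. The most general ones are $\Diamond(A\land\bigcirc B)$ and $\Diamond(B\land\Diamond C)$. Given the first of these two, a listing algorithm has to find the second. Given both, it has to establish that there is no third.

We consider path queries ($\mathcal Q_p[\bigcirc\Diamond]$), path queries without $\bigcirc$ ($\mathcal Q_p[\Diamond]$), interval queries ($\mathcal Q_{in}$) and arbitrary queries without $\bigcirc$ ($\mathcal Q[\Diamond]$). The table gives the complexity of listing most general separators. Here $\mathsf b^+/\mathsf b^-$ indicates a constant bound on $|E^+|/|E^-|$, Dual is hypergraph dualisation, and QP stands for output-quasi-polynomial time.

| | $\mathsf b^+,\mathsf b^-$ | $\mathsf b^+$ | $\mathsf b^-$ or unbounded |
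|---|---|---|---|
| $\mathcal Q_p[\bigcirc\Diamond]$ | QP, Dual-hard | NP-hard | NP-hard |
| $\mathcal Q_p[\Diamond]$ | equivalent to Dual | NP-hard | NP-hard |
| $\mathcal Q_{in}$ | equivalent to Dual | equivalent to Dual | NP-hard |
| $\mathcal Q[\Diamond]$ | QP, Dual-hard | QP, Dual-hard | NP-hard |

The NP-hard entries are inherited from separator existence, and the others are proved here. Dual is solvable in quasi-polynomial time. So, unless NP has quasi-polynomial algorithms, listing is in QP in exactly those cells in which existence is in P.

The main work is the top left entry. A query that mixes $\bigcirc$ and $\Diamond$ consists of rigid blocks that can slide against each other. One known separator can then account for exponentially many hypergraph transversals, which defeats the direct reduction to Dual. We show that a missing block can either be assembled by majority votes from polylogarithmically many known pieces, or be used to exclude all known separators by polylogarithmically many constraints. If both attempts failed, we could cut the block independently at enough places to exhibit more known separators than there are.

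Our techniques also give polynomial-time algorithms for:

- counting most specific separators in $\mathcal Q_p[\Diamond]$ and $\mathcal Q_p[\bigcirc\Diamond]$, under $\mathsf b^+,\mathsf b^-$;
- deciding the existence of a unique most general separator in $\mathcal Q_p[\bigcirc\Diamond]$ under $\mathsf b^+,\mathsf b^-$, and in $\mathcal Q_{in}$ under $\mathsf b^+$;
- verifying the most specific separator in $\mathcal Q[\Diamond]$, under $\mathsf b^+$.

The first two items settle all entries marked as open in Table 3 of Ryzhikov et al. [2026]. The third answers a question from the appendix of Jung et al. [2024].

### 1.1 Related Work

Extremal separators were studied for conjunctive queries by ten Cate et al. [2023], and the existence of temporal separators by Fortin et al. [2023]. The closest work is [Jung et al., 2024] and its extension [Ryzhikov et al., 2026], which treat existence, verification, uniqueness and counting.

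Fredman and Khachiyan [1996] solved Dual in quasi-polynomial time. Elbassioni et al. [2026] improved the bound to $n^{O(\sqrt{\log n/\log\log n})}$. Replacing $O$ by $o$ here would give a subexponential algorithm for 3SAT [Kobayashi et al., 2026]. Dualisation is an established tool in pattern mining [Gunopulos et al., 2003]. Nourine and Petit [2012] applied it to rigid sequences with wildcards, which resemble interval queries.

For ordinary strings, efficient listing is known for the minimal absent subsequences of one string [Kosche et al., 2022]. It is also known for the maximal common subsequences of two strings [Conte et al., 2023; Hirota and Sakai, 2023] and of boundedly many [Buzzega et al., 2025]. These settings have neither sets of atoms as letters nor rigid blocks.

We borrow two ideas. Combining a forward and a backward automaton goes back to the bimachines of Schützenberger [1961]; our forward states are essentially those of the graphs in [Jung et al., 2024]. Halving a family of known solutions by majority votes and private edges is familiar from dualisation; see [Boros and Makino, 2009].

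## 2 Queries, Separators and Listing Problems

A *data instance* $\mathcal D$ is a finite nonempty set of facts $A(i)$, with $A$ an atom and $i\in\mathbb N$ written in unary. We also write it as the word $\delta_0\dots\delta_\ell$, where $\delta_i=\{A\mid A(i)\in\mathcal D\}$ and $\ell$ is the largest timestamp. Queries are evaluated at time 0, and $\Diamond$ refers to strictly later times. We write $\models$ for entailment and identify equivalent queries.

The class $\mathcal Q[\Diamond]$ consists of all queries built from atoms and $\top$ by $\land$ and $\Diamond$. The class $\mathcal Q_{in}$ consists of the queries (1) with $\rho_0=\top$, $\rho_1\neq\top$, $o_1=\Diamond$ and $o_i=\bigcirc$ for $i>1$. We treat the $\rho_i$ as sets and take path queries in *normal form*: $\rho_m\ne\top$ if $m>0$, and $o_i=o_{i+1}$ whenever $\rho_i=\top$ and $0<i<m$.

Always $E^+\neq\emptyset$. The strongest and the weakest separators of $E$ in $\mathcal Q$ form the sets $\mathsf{mss}(E,\mathcal Q)$ and $\mathsf{mgs}(E,\mathcal Q)$. We call $E$ *bounded* if $|E^+|$ and $|E^-|$ are at most a fixed constant, on which $O$-constants may depend. Logarithms are binary. We use two search problems.

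- **Next($\mathcal Q$):** given $E$ and $F\subseteq\mathsf{mgs}(E,\mathcal Q)$, return a most general separator outside $F$ or report that none exists.
- **Dual:** given families $H,G$ of subsets of a finite set $V$ such that each member of $G$ is a *transversal* of $H$ (meets all its members), return a transversal that includes no member of $G$ or report that none exists.

Quasi-polynomial means $2^{(\log n)^{O(1)}}$. Iterating a quasi-polynomial algorithm for Next lists $\mathsf{mgs}(E,\mathcal Q)$ in *incremental* quasi-polynomial time. In particular, the listing is then *output-quasi-polynomial*: its total time is quasi-polynomial in the size of $E$ and the number of outputs.

By [Fortin et al., 2023; Jung et al., 2024], separator existence is NP-complete in the cells marked NP-hard in our table, and in P in the others. Running a listing algorithm for the time it is allowed on an empty output decides existence. This justifies the NP-hard entries.

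## 3 Patterns and Contexts

A *letter* is a finite set of atoms. A *pattern* is a possibly empty sequence $B_1\cdot B_2\cdots B_m$ of nonempty words, its *blocks*. A nonempty word is a pattern with one block. A *link* is a pair of consecutive positions in the same block.

An *embedding* of $p$ into $p'$ is a strictly increasing map of positions that sends each letter to a superset and each link to a link. If one exists, we write $p\le p'$ and say that $p$ *occurs* in $p'$. This is a partial order. It is decidable in polytime by placing each block leftmost.

An *elementary weakening* deletes one atom from one letter, removes one link, or deletes a one-letter block $\emptyset$. If $p<p'$, then $p$ occurs in an elementary weakening of $p'$. Indeed, an embedding that hits all atom occurrences and all links of $p'$ can only miss blocks $\emptyset$.

A pattern is *normal* if each block other than $\emptyset$ begins and ends with a nonempty letter. Splitting off the leading and trailing empty letters of each block as one-letter blocks gives a normal pattern that occurs in the same words.

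For $q$ of the form (1), let $[q]$ have the letters $\rho_0\cup\{\#\},\rho_1,\dots,\rho_m$, with a link wherever $q$ has $\bigcirc$. Here $\#$ is a fresh atom. The patterns $[q]$ are exactly the normal patterns that end in a nonempty letter and have $\#$ at the first position and nowhere else. In this notation, Lemma 3 of Jung et al. [2024] states that

$$q\models q'\quad\text{iff}\quad[q']\le[q].$$

Let $\sigma$ be the set of atoms in $E$, and let $t$ be its largest timestamp plus 1. Let $\mathcal D^\#$ be $\mathcal D$ with $\#$ added at time 0. The *positive words* are the $\mathcal D^\#$ for $\mathcal D\in E^+$. The *negative words* are $\sigma^t$ and the $\mathcal D^\#\emptyset^t$ for $\mathcal D\in E^-$. A *solution* is a pattern occurring in all positive words and in no negative word.

**Lemma 2.** *A path query $q$ separates $E$ iff $[q]$ is a solution. The minimal solutions are the $[q]$ with $q\in\mathsf{mgs}(E,\mathcal Q_p[\bigcirc\Diamond])$. The link-free ones among them correspond to $\mathsf{mgs}(E,\mathcal Q_p[\Diamond])$.*

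*Proof.* The query $q$ holds in $\mathcal D$ iff $[q]\le\mathcal D^\#$ iff $[q]\le\mathcal D^\#\emptyset^t$, and $[q]\not\le\sigma^t$. This gives the first claim.

A solution has at most $t$ positions. It contains $\#$, as it does not occur in $\sigma^t$, and $\#$ can only be at its first position. A minimal solution is normal. It has no final blocks $\emptyset$, since the padding $\emptyset^t$ makes them redundant. So it has the form $[q]$, and the second claim follows. The third holds because link-free patterns are closed downwards. ∎

From now on we identify $q$ with $[q]$. Given any solution, repeated elementary weakening finds a minimal one below it in polytime.

For a word $W$, let $\lambda_W(u)$ be the length of the shortest prefix of $W$ in which $u$ occurs. Let $\mu_W(v)$ be the length of the shortest suffix in which $v$ occurs. Both may be $\infty$. If $\lambda_W(u)+\mu_W(v)\le|W|$, the factor left after removing this prefix and suffix is the *window* of $W$. Then $u\cdot x\cdot v$ occurs in $W$ iff the window exists and $x$ occurs in it.

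The vectors $\lambda(u)$ and $\mu(v)$, taken over all positive and negative words, form the *context* of $(u,v)$. We can compute $\lambda(u\cdot x)$ from $\lambda(u)$ and $x$, and $\mu(x\cdot v)$ from $x$ and $\mu(v)$.

Let $\Gamma_0$ consist of the letterwise intersections of equally long nonempty factors, one from each word in some nonempty set of positive and negative words. For bounded $E$, both $|\Gamma_0|$ and the number of contexts are polynomial.

**Lemma 3.** *For bounded $E$, one can compute in polytime pairs $(u,v)$ representing the contexts of all pairs of patterns that occur in the positive words. The same holds with link-free patterns throughout.*

*Proof.* Suppose $u\cdot B$ occurs in the positive words, where $B$ is a block. In each word $W$ in which $u\cdot B$ occurs, take the leftmost occurrence of $B$ after position $\lambda_W(u)$. Let $B'\in\Gamma_0$ be the intersection of these factors. It includes $B$ letterwise and fits at the same places, so $\lambda(u\cdot B')=\lambda(u\cdot B)$.

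A breadth-first search that appends blocks from $\Gamma_0$ therefore reaches all required vectors $\lambda$. In the link-free case it uses one-letter blocks only. The vectors $\mu$ are treated symmetrically. ∎

## 4 Most Specific Separators

**Theorem 4.** *(a) For bounded $E$, the most specific separators in $\mathcal Q_p[\bigcirc\Diamond]$ and in $\mathcal Q_p[\Diamond]$ can be counted in polytime and listed with polynomial delay.*

*(b) For bounded $|E^+|$, most specific separator verification in $\mathcal Q[\Diamond]$ is in P.*

The proof uses a graph that we shall also need for most general separators.

**Lemma 5.** *Let $E$ be bounded, $\mathcal Q\in\{\mathcal Q_p[\bigcirc\Diamond],\mathcal Q_p[\Diamond]\}$, and $\Gamma$ a given set of blocks. One can construct in polytime an acyclic graph whose start-to-end paths correspond bijectively to the members of $\mathsf{mss}(E,\mathcal Q)$ with all blocks in $\Gamma\cup\{\emptyset\}$. The same holds for $\mathsf{mgs}(E,\mathcal Q)$.*

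*Proof.* A *segment* is a pattern $\emptyset\cdots\emptyset\cdot B$ with fewer than $t$ blocks $\emptyset$, where $B\in\Gamma$ has nonempty first and last letters. For $\mathcal Q_p[\Diamond]$ we require $|B|=1$. Each separator with blocks in $\Gamma\cup\{\emptyset\}$ factorises uniquely into segments.

The nodes are the triples $(\lambda,S,\mu)$ such that, for the vectors $\lambda,\mu$, all positive windows exist and contain the segment $S$, and no negative window contains it. There is an edge $(\lambda,S,\mu)\to(\lambda',S',\mu')$ if appending $S$ takes $\lambda$ to $\lambda'$ and prepending $S'$ takes $\mu'$ to $\mu$. Start nodes have $\lambda=0$ and end nodes have $\mu=0$.

The graph is acyclic because $\lambda$ increases on positive words. On a start-to-end path, the segments determine all $\lambda$ and $\mu$. Hence these paths correspond bijectively to the separators with blocks in $\Gamma\cup\{\emptyset\}$.

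For most general separators, delete each node at which some elementary weakening of $S$ occurs in no negative window.

For most specific ones, let $p<p'$ be separators and fix an embedding. One of the following changes gives a separator $p''$ with $p<p''\le p'$.

1. If some letter is sent to a strictly larger one, add an atom to it.
2. If a position of $p'$ is missed between two images, insert a block $\emptyset$ there.
3. If the last position of $p'$ is missed, append a block consisting of one of its atoms.
4. Otherwise $p'$ differs from $p$ only by extra links. By normality, some block of $p'$ includes the last block of a segment of $p$ and the whole next segment. Join these into one block.

So $p$ is most specific iff no change of these kinds preserves occurrence in the positive words. For $\mathcal Q_p[\Diamond]$, omit kind 4. Whether a change preserves occurrence depends on a single node (kinds 1–3) or edge (kind 4). Delete the nodes and edges that admit one. ∎

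Call an atom, or a query in $\mathcal Q_p[\Diamond]$ starting with $\Diamond$, a *prime*. By [Jung et al., 2024, Section 3], every query in $\mathcal Q[\Diamond]$ can be written in polytime as a conjunction of primes. Moreover, such a conjunction entails a prime only if one of its conjuncts does.

*Proof of Theorem 4.* (a) Each block of a most specific separator equals the intersection of the factors of the positive words to which it is mapped. Apply Lemma 5 with $\Gamma=\Gamma_0$ and count or list the paths.

(b) Write the given query as $q=\rho\land q_1\land\dots\land q_m$, where the $q_i$ are primes starting with $\Diamond$, and check that it separates. It is most specific iff it entails all members of $\mathsf{mss}((E^+,\emptyset),\mathcal Q_p[\Diamond])$. A member entailed by $q$ is entailed by $\rho$ or some $\rho\land q_i$, and hence equals it. So we list the members by (a), test each, and reject if there are more than $m+1$. ∎

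## 5 Most General Path Separators

**Theorem 6.** *Fix $c$. For $|E^+|,|E^-|\le c$, the problem Next($\mathcal Q_p[\bigcirc\Diamond]$) on inputs of size $n$ is solvable in time $2^{O(\log^{c+6}n)}$, and also in time $n^{O(|F|+1)}$.*

The theorem follows from Lemmas 7, 10 and 11 below.

### 5.1 The Block Problem

An instance of the *block problem* consists of a nonempty word $V$, words $W_1,\dots,W_k$ called windows ($k\ge1$), and a set $G$ of *absent* patterns. A pattern is absent if it occurs in no window.

An *escape* is an absent pattern $M\le V$ in which no member of $G$ occurs. A *witness* is an escape that is a minimal absent pattern and is a word of length $|V|$ with nonempty first and last letters. The task is to find an escape, provided that a witness exists. Escapes can be recognised in polytime.

**Lemma 7.** *For bounded $E$, Next($\mathcal Q_p[\bigcirc\Diamond]$) reduces in polytime to polynomially many instances of the block problem with $k\le|E^-|+1$ and $|G|\le|F|$. So does Next($\mathcal Q_p[\Diamond]$), with $|V|=1$ in addition.*

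*Proof.* Apply Lemma 5 to the set $\Gamma$ of blocks occurring in $F$, and list up to $|F|+1$ minimal solutions. If none of them is new, every minimal solution outside $F$ has a block outside $\Gamma\cup\{\emptyset\}$.

Now consider each pair $(u,v)$ from Lemma 3 that has a negative window, and each $V\in\Gamma_0$ such that $u\cdot V\cdot v$ occurs in all positive words. For $\mathcal Q_p[\Diamond]$, use link-free $u,V,v$. The windows of the instance are the negative windows of $(u,v)$.

For $f\in F$, remove the longest initial run of blocks that occurs in $u$. Then remove the longest final run of the remaining blocks that occurs in $v$. Call the rest $f^\circ$. An embedding into $u\cdot x\cdot v$ divides the blocks of $f$ into three runs, so

$$f\le u\cdot x\cdot v\quad\text{iff}\quad f^\circ\le x .$$

In particular $f\le u\cdot f^\circ\cdot v$, so $f^\circ$ is absent. Put $G=\{f^\circ\mid f\in F\}$. Any escape $M$ gives a solution $u\cdot M\cdot v$ above no member of $F$, and weakening it gives a new minimal solution.

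Conversely, let $u_0\cdot B\cdot v_0$ be a minimal solution with a block $B\notin\Gamma\cup\{\emptyset\}$, and let $(u,v)$ represent the context of $(u_0,v_0)$. Then $B$ is a minimal absent pattern for this context; in particular, a negative window exists. Embed $u\cdot B\cdot v$ into the positive words, and let $V$ be the intersection of the factors to which $B$ is mapped. If $f^\circ\le B$, then $f^\circ=B$ by minimality, contrary to $B\notin\Gamma$. So $B$ is a witness. ∎

The absent words of length $|V|$ below $V$ are the transversals of a hypergraph. Listing the minimal ones can take too long.

**Example 8.** Let $V=\{A_1\}\{A_1\}\{A_2\}\{A_2\}\dots\{A_m\}\{A_m\}$, and let $V_i$ be $V$ with the atom $A_i$ erased. Take the single window $V_1V_2\dots V_m$. The only minimal absent pattern below $V$ is $\{A_1\}\cdot\{A_2\}\cdots\{A_m\}$. Yet there are $2^m$ inclusion-minimal absent words of length $|V|$ below $V$, one for each of its embeddings.

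### 5.2 Guards

Fix an instance of size $n$ and a witness $B$, and let $L=|V|$. We view words of length $L$ as sets of facts $A(i)$ with $1\le i\le L$. For $1\le c<L$, *gap* $c$ lies between positions $c$ and $c+1$. For $X\subseteq V$ and a set $C$ of gaps, $X/C$ is the pattern obtained by removing the links at $C$. We call its blocks *pieces*, and keep their original positions.

For a window $W$ and an *offset* $0\le x\le|W|-L$, the *row* at $x$ is the word formed by letters $x+1,\dots,x+L$ of $W$. Along any embedding $e$, the difference $e(i)-i$ is non-decreasing. Hence:

> $X/C$ occurs in $W$ iff its pieces can be given non-decreasing offsets so that each piece is included in the row at its offset.

An embedding of $g$ into $X$ *uses* a fact if it maps an occurrence of that atom to that position. It *cuts* gap $c$ if $(c,c+1)$ is not the image of a link. If $g$ is absent and $C$ is a set of gaps cut by an embedding, then $g\le X/C$, and so $X/C$ is absent.

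We define sets $Y$ with $B\subseteq Y\subseteq V$, called *guards*.

*Fact guards.* For a fact $a\notin B$, put $Y_a=V\setminus\{a\}$. For $a\in B$, minimality gives a row $R\supseteq B\setminus\{a\}$, and we put $Y_a=V\cap(R\cup\{a\})$.

*Gap guards.* Let $\alpha_W(c)$ be the least offset whose row in $W$ includes the part of $B$ left of gap $c$, or $\infty$ if there is none. Let $\beta_W(c)$ be the greatest offset whose row includes the part right of $c$, or $-\infty$ if there is none. Both are non-decreasing in $c$. To obtain $Y_c$, delete from $V$, for every window $W$:

- the facts left of $c$ outside the row at $\alpha_W(c)$, if this offset is finite;
- the facts right of $c$ outside the row at $\beta_W(c)$, if this offset is finite.

A guard is described by a fact or gap and at most $2k$ rows. So, without knowing $B$, we can compute a list $\mathcal Y$ of $n^{O(k)}$ sets containing all guards. Any intersection of guards includes $B$ and is therefore absent.

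**Lemma 9.** *Let $g$ be absent.*

*(i) An embedding of $g$ into $Y_a$ uses $a$ iff $a\in B$.*

*(ii) No embedding of $g$ into $Y_c$ cuts $c$.*

*(iii) All embeddings of $g$ into $Y_c$ cover gap $c$ with the same block of $g$.*

*Proof.* (i) The case $a\notin B$ is clear. If $a\in B$ is not used, then $g$ occurs in the row $R$.

(ii) By minimality, $B/\{c\}$ occurs in some window $W$. So $\alpha_W(c)\le\beta_W(c)$, and $Y_c/\{c\}$ occurs in $W$ too.

(iii) Suppose $e$ covers $c$ with the $i$th block and $e'$ covers it with a later block. Map the first $i$ blocks by $e'$ and the others by $e$. The former land left of $c$ and the latter right of $c$. This is an embedding that cuts $c$, contrary to (ii). ∎

**Lemma 10.** *The block problem is solvable in time $n^{O(k(|G|+1))}$.*

*Proof.* Take $a\in B$ at position 1. By Lemma 9(i), an embedding of $g\in G$ into $Y_a$ places the first block $C$ of $g$ at positions $1,\dots,|C|$.

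If $C$ differs from this prefix of $B$ in a fact $b$, the guard $Y_b$ excludes $g$. If $C$ is a proper prefix of $B$, the guard of gap $|C|$ excludes $g$. In the remaining cases $g$ has more than $L$ positions, as $g\neq B$. So some intersection of at most $|G|+1$ members of $\mathcal Y$ is an escape. ∎

### 5.3 The Quasi-Polynomial Algorithm

**Lemma 11.** *For fixed $k$, the block problem is solvable in time $2^{O(\log^{k+5}n)}$.*

By Lemma 10 we may assume $G\ne\emptyset$. Set

$$r=\lfloor\log|G|\rfloor+1,\qquad s=\lfloor\log n\rfloor+1,\qquad K=r(4r)^k,$$
$$T=K(s+1)+1+6r^3s^2+3r .$$

Let $\Phi_\ell$ be the set of length-$\ell$ factors of blocks in $G$, so $|\Phi_\ell|\le n$. A *test* is a set of at most $s$ conditions, each requiring the presence or absence of a fact. Its *majority word* of length $\ell\le L$ consists of the facts present in more than half of those members of $\Phi_\ell$ that pass the test. We also count the one-letter word $\emptyset$ as a majority word. There are $n^{O(s)}$ majority words.

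The algorithm looks for an escape among:

- **(A)** all concatenations of at most $2K+3$ majority words into one word;
- **(B)** all $X/C$, where $X$ is an intersection of at most $T$ members of $\mathcal Y$ and $|C|\le r$.

This takes time $n^{O(sK+T)}$, which is within the claimed bound. For the rest of this section, **assume that no candidate is an escape**. We shall find $2^r>|G|$ distinct members of $G$, a contradiction.

The first step is to force all members of $G$ to make many cuts.

**Lemma 12.** *There are gaps $z_0<\dots<z_K$ and an intersection $X_0$ of at most $K(s+1)+1$ guards, among them all $Y_{z_i}$, with the following property. Every embedding of a member of $G$ into $X_0$ cuts a gap strictly between $z_{i-1}$ and $z_i$, for each $1\le i\le K$.*

*Proof.* Call an interval $J$ of positions *opaque* if the factor $B_J$ of $B$ on $J$ is not a majority word.

Let $J$ be opaque, and start with the empty test. While some member of $\Phi_{|J|}$ passes, choose a fact on which $B_J$ differs from the majority word, and add the condition that $B_J$ satisfies on this fact. At most half of the passing members survive. After at most $s$ steps, $B_J$ passes and no member of $\Phi_{|J|}$ does.

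Let $X_J$ be the intersection of the guards of the tested facts, shifted to $J$. By Lemma 9(i), no embedding of a member of $G$ into $X_J$ covers all of $J$ with one block: the factor lying over $J$ would pass the test.

No single position is opaque. Otherwise it would carry a fact $a\in B$, and $X_J\cap Y_a$ would be an escape of type (B).

Working from the left, repeatedly split off the shortest opaque initial interval, for as long as there is one. The factor of $B$ on each such interval is a concatenation of two majority words. What remains at the end is empty or a majority word. Since $B$ is not of type (A), at least $K+2$ intervals are split off.

Let $J_1,\dots,J_K$ be the second to the $(K+1)$st of them, and $z_0,\dots,z_K$ the gaps delimiting them. The intersection $X_0$ of all $X_{J_i}$ and $Y_{z_i}$ is as required. ∎

We call the gaps strictly between $z_{i-1}$ and $z_i$ *zone* $i$. Next we show that cuts made by different members of $G$ can be combined.

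**Lemma 13.** *There are indices $i_1<\dots<i_r$ with the following property. Let $B\subseteq X\subseteq X_0$. Let $C$ consist of at most one gap from each of the zones $i_1,\dots,i_r$, where each gap in $C$ is cut by some embedding of some member of $G$ into $X$. Then $X/C$ is absent.*

*Proof.* Call a window $W$ *slow* on $i_1<\dots<i_r$ if

$$\alpha_W(z_{i_1-1})>\beta_W(z_{i_r}).$$

Call it *fast* if, for all $h<r$,

$$i_{h+1}\ge i_h+2\quad\text{and}\quad\alpha_W(z_{i_h+1})\le\beta_W(z_{i_{h+1}-2}).\tag{2}$$

Put $K_j=r(4r)^j$. We claim that, for any $j$ windows, any $K_j$ consecutive zone indices include $r$ indices on which each of these windows is slow or fast.

This is trivial for $j=0$. For $j>0$, choose $r$ indices spaced $K_{j-1}+3$ apart. If all $j$ windows are fast, we are done. Otherwise (2) fails for some $W$ and $h$. By monotonicity of $\alpha_W$ and $\beta_W$, the window $W$ is slow on any $r$ of the $K_{j-1}$ indices $i_h+2,\dots,i_{h+1}-2$. Apply the induction hypothesis to these indices and the other windows.

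Take the indices given by the claim for $j=k$. Let $C=\{c_1<\dots<c_m\}$; the case $m=0$ is clear. Suppose $X/C$ occurs in $W$ with offsets $x_0\le\dots\le x_m$. As $B\subseteq X$, we have

$$\alpha_W(z_{i_1-1})\le x_0\le x_m\le\beta_W(z_{i_r}).$$

So $W$ is not slow, and hence it is fast. By monotonicity, (2) is preserved when indices are omitted. We may therefore renumber so that $c_h$ lies in zone $i_h$.

Let $e_h$ be an embedding of a member of $G$ into $X$ that cuts $c_h$. Let $P_h$ be $X$ divided at all gaps cut by $e_h$. Then $P_h$ is absent. We prove by induction on $h$:

> $(*_h)$ The pieces of $P_h$ left of $c_h$ fit into $W$ with non-decreasing offsets at most $x_{h-1}$.

For $h=1$, use the offset $x_0$ throughout. Assume $(*_h)$ with $h<m$. Put $\alpha=\alpha_W(z_{i_h+1})$ and $\beta=\beta_W(z_{i_{h+1}-2})$. By (2), $\alpha\le\beta$, and so both are finite.

By Lemma 12, $e_h$ cuts a gap $c'$ in zone $i_{h+1}-1$, and $e_{h+1}$ cuts a gap $c''$ in zone $i_h+1$. Both lie between $c_h$ and $c_{h+1}$. Since $X$ is included in every $Y_{z_i}$, its part right of $c'$ fits at offset $\beta$, and its part left of $c''$ fits at offset $\alpha$.

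Suppose $x_h\le\beta$. Extend the assignment in $(*_h)$ by giving $x_h$ to the pieces between $c_h$ and $c'$, and $\beta$ to the remaining ones. Then $P_h$ occurs in $W$, which is impossible.

So $x_h>\beta\ge\alpha$. Give $\alpha$ to the pieces of $P_{h+1}$ left of $c''$, and $x_h$ to those between $c''$ and $c_{h+1}$. This proves $(*_{h+1})$.

Finally, extend $(*_m)$ by giving $x_m$ to all pieces right of $c_m$. Then $P_m$ occurs in $W$, a contradiction. ∎

Lemma 13 lets us demand cuts independently. We also need to forbid them independently.

An *$h$-pair* is a pair of gaps $(c,d)$ with $z_{i_h-1}\le c<d\le z_{i_h}$. Its *rank* is $\lceil\log(d-c)\rceil$ and its *midpoint* is $\lfloor(c+d)/2\rfloor$. It is *open in* $X$ if some embedding of a member of $G$ into $X\cap Y_c\cap Y_d$ cuts a gap strictly between $c$ and $d$. Let $O_h(X)$ be the set of $h$-pairs of least rank among those open in $X$.

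If $(c,d)\in O_h(X)$ has midpoint $m$, then

$$(c,d)\text{ is not open in }X\cap Y_m.\tag{3}$$

Indeed, the cut cannot be at $m$, by Lemma 9(ii). A cut elsewhere would make $(c,m)$ or $(m,d)$ open in $X$, and both have smaller rank.

**Lemma 14.** *There are an intersection $X\subseteq X_0$ of at most $T-3r$ guards and pairs $(c_h,d_h)\in O_h(X)$, for $1\le h\le r$, with the following property. Each of these pairs stays open when $X$ is intersected with the guards of the endpoints and midpoints of all the others.*

*Proof.* Start with $X=X_0$. Suppose that, for some $h$ with $O_h(X)\neq\emptyset$, intersecting $X$ with at most $3r$ gap guards makes at least a $1/r$ fraction of $O_h(X)$ non-open. Then perform this intersection, and repeat.

Shrinking $X$ never opens a pair. So the least open rank for $h$ never decreases, and $O_h(X)$ only shrinks while this rank stays the same. Open pairs have at most $s$ different ranks, and there are fewer than $4^s$ pairs. Since $(1-1/r)^r\le1/2$, each $h$ and each rank account for at most $2rs$ steps. Altogether we make at most $2r^2s^2$ steps and add at most $6r^3s^2$ guards.

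The final $X$ is of type (B), so some member of $G$ occurs in it. By Lemma 12, each $(z_{i_h-1},z_{i_h})$ is open in $X$. Hence all $O_h(X)$ are nonempty.

Choose $(c_h,d_h)\in O_h(X)$ uniformly and independently. Whatever the other choices are, their guards make $(c_h,d_h)$ non-open with probability less than $1/r$, because the process has stopped. A union bound completes the proof. ∎

*Proof of Lemma 11.* Take $X$ and the pairs from Lemma 14, and let $m_h$ be their midpoints. For $I\subseteq\{1,\dots,r\}$, put

$$X_I=X\cap\bigcap_{h=1}^{r}(Y_{c_h}\cap Y_{d_h})\cap\bigcap_{h\notin I}Y_{m_h}.$$

For each $h\in I$, the pair $(c_h,d_h)$ is open in $X_I$. Choose a gap between $c_h$ and $d_h$ that shows this, and let $C_I$ be the set of chosen gaps. By Lemma 13, $X_I/C_I$ is absent. It is of type (B), so some $g_I\in G$ embeds into it.

This is an embedding into $X_I$ that cuts a gap between $c_h$ and $d_h$ for every $h\in I$. By (3), it cuts no such gap for $h\notin I$. So it covers $c_h$ and $d_h$ with different blocks iff $h\in I$.

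By Lemma 9(iii), the blocks covering $c_h$ and $d_h$ depend only on $g_I$ and not on the embedding. Thus $g_I$ determines $I$, and $|G|\ge2^r$. This is the required contradiction. ∎

## 6 Complexity

For two of our classes, the complexity of listing is exactly that of dualisation.

**Theorem 15.** *Next($\mathcal Q_p[\Diamond]$) for bounded $E$, and Next($\mathcal Q_{in}$) for bounded $|E^+|$, reduce in polytime to polynomially many instances of Dual with $|G|\le|F|$. Conversely, Dual reduces in polytime to Next($\mathcal Q$) with $|E^+|=2$ and $|E^-|=1$, for each of our four classes $\mathcal Q$.*

*Proof.* For $\mathcal Q_p[\Diamond]$, use Lemma 7, where $V$ is now a letter. A letter $X\subseteq V$ is absent iff it meets $V\setminus\delta$ for every letter $\delta$ of every window. The members of $G$ that occur in $V$ are such letters, and the others can be discarded. This is an instance of Dual.

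An interval query is a word $B$ with nonempty first and last letters. It holds in $\mathcal D$ iff $B$ occurs in $\mathcal D'=\delta_1\dots\delta_\ell$. Let $V$ range over the intersections of equally long factors, one from each $\mathcal D'$ with $\mathcal D\in E^+$, and let $L=|V|$. Let $H$ consist of $V$ and all $V\setminus R$, where $R$ is a length-$L$ factor of $\emptyset^L\mathcal D'\emptyset^L$ with $\mathcal D\in E^-$.

A set $X\subseteq V$ is a transversal of $H$ iff trimming its empty ends gives a separator. Let $G$ consist of the $X$ that trim to members of $F$. A transversal including no member of $G$ gives a separator entailing no member of $F$. Dropping atoms from it yields a new most general separator.

Conversely, a new most general separator $B$ is a minimal transversal for some $V$ of length $|B|$, and it includes no member of $G$. Take $a\in B$ at position 1 and $e\in H$ with $e\cap B=\{a\}$. Restrict the instance to $V\setminus(e\setminus\{a\})$, which retains $B$. Every member of $G$ inside this set contains $a$ and so starts at position 1. Hence at most $|F|$ of them remain. It suffices to try all $V$, all $a$ at position 1 and all $e\ni a$.

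For the reduction from Dual, we may assume that $H$ and its members are nonempty. Replace $G$ by its minimal members. If one of them is not a minimal transversal, a smaller transversal is an answer. Otherwise let $H=\{e_1,\dots,e_l\}$. In the manner of [Jung et al., 2024, Theorem 22], regard $V$ as a letter and take

$$E^+=\{\emptyset V,\ \emptyset\emptyset V\},\qquad E^-=\big\{\{Z\}(V\setminus e_1)\dots(V\setminus e_l)\big\},$$

with $Z$ a fresh atom. The path separators are the $\Diamond\rho$ with $\rho$ a transversal. Any separator in $\mathcal Q[\Diamond]$ has a separating prime conjunct. So in all four classes the most general separators correspond to the minimal transversals. ∎

An instance of Dual can be solved in time $n^{O(|G|+1)}$ by trying all ways of deleting from $V$ one element of each member of $G$. Together with Theorem 6, this gives:

**Corollary 16.** *Fix $j$. For $\mathcal Q_p[\bigcirc\Diamond]$ with bounded $E$, and for $\mathcal Q_{in}$ with bounded $|E^+|$, one can compute in polytime $j$ most general separators, or all of them if there are fewer. In particular, the existence of a unique most general separator is in P in these cases.*

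Branching $\Diamond$-queries, like interval queries, need no bound on the negative examples.

**Theorem 17.** *For bounded $|E^+|$, the set $\mathsf{mgs}(E,\mathcal Q[\Diamond])$ can be listed in output-quasi-polynomial time.*

*Proof.* Suppose $\mathcal D,\mathcal D'\in E^-$ are distinct and $(E^+\cup\{\mathcal D\},\{\mathcal D'\})$ has no separator in $\mathcal Q_p[\Diamond]$. This can be checked in polytime. Then every prime true in $E^+$ and false in $\mathcal D'$ is false in $\mathcal D$, so deleting $\mathcal D$ does not change the separators. Delete such examples one at a time. Afterwards, for any distinct $\mathcal D,\mathcal D'\in E^-$, some prime $p_{\mathcal D,\mathcal D'}$ is true in $E^+\cup\{\mathcal D\}$ and false in $\mathcal D'$.

The set $P_{\mathcal D}=\mathsf{mgs}((E^+,\{\mathcal D\}),\mathcal Q_p[\Diamond])$ consists of primes. For $p\in P_{\mathcal D}$, choose $q_p\in\mathsf{mgs}(E,\mathcal Q[\Diamond])$ entailed by the separator $p\land\bigwedge_{\mathcal D'\neq\mathcal D}p_{\mathcal D,\mathcal D'}$. Some prime entailed by $q_p$ is false in $\mathcal D$. Any such prime is entailed by $p$, and so equals $p$.

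Thus $q_p$ determines $p$, and $|P_{\mathcal D}|\le|\mathsf{mgs}(E,\mathcal Q[\Diamond])|$. By Theorem 15, we can compute $P=\bigcup_{\mathcal D}P_{\mathcal D}$ within the time bound.

Call $X\subseteq P$ *good* if it is closed under consequences in $P$ and meets $H_{\mathcal D}=\{p\in P\mid p\text{ is false in }\mathcal D\}$ for every $\mathcal D\in E^-$. The consequences in $P$ of any separator form a good set. The conjunction of a good set is a separator, and entailment between such conjunctions is reverse inclusion. So it remains to list the minimal good sets.

This is dualisation over a distributive lattice, which Elbassioni [2022] showed to be quasi-polynomial. We include a direct argument. Let $X$ be a minimal good set not yet listed, and start with $Y=P$. Let $Z$ consist of the primes lying in more than half of the listed sets included in $Y$; it is closed under consequences.

- If $Z=X$, we have found $X$.
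- If there is $p\in Z\setminus X$, remove from $Y$ all primes entailing $p$.
- Otherwise some strongest $p\in X$ is outside $Z$. By minimality, $X\cap H_{\mathcal D}=\{p\}$ for some $\mathcal D$. Remove $H_{\mathcal D}\setminus\{p\}$ from $Y$. Every good subset of $Y$ now contains $p$.

In the last two cases, $Y$ remains a good superset of $X$, and at most half of the listed sets in it survive. After logarithmically many steps none survive, and any minimal good subset of $Y$ is new. Trying all sequences of choices takes quasi-polynomial time. ∎

For path queries, the bound on $|E^-|$ is needed even with a single positive example, although separator existence is then easy.

**Theorem 18.** *Next($\mathcal Q_p[\Diamond]$) and Next($\mathcal Q_p[\bigcirc\Diamond]$) are NP-hard for $|E^+|=1$.*

*Proof.* Let $\varphi$ be a CNF over $x_1,\dots,x_m$ without tautological clauses, and use its literals as atoms. The positive example is $\mathcal D^+=\emptyset\{x_1\}\{\bar x_1\}\dots\{x_m\}\{\bar x_m\}$. For each clause $\psi$, delete its literals from the sequence $\bar x_1,x_1,\dots,\bar x_m,x_m$. The negative example $\mathcal D_\psi$ has the $j$th remaining literal at time $(2m+1)j$.

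Call a query *trivial* if it holds in $\mathcal D^+$ and has one of the forms

$$\Diamond(x_i\land\Diamond\bar x_i),\qquad \bigcirc^d\ell,\qquad \Diamond(\ell\land\bigcirc^d\ell'),$$

with $d\ge1$ and literals $\ell,\ell'$. These $O(m^2)$ queries all separate. Let $F$ consist of those that are most general separators in the class at hand. It is computable in polytime by testing elementary weakenings.

A path query true in $\mathcal D^+$ entails a trivial one iff it has a link or two complementary literals. If it has neither, it holds in $\mathcal D_\psi$ iff it contains no literal of $\psi$. So a most general separator outside $F$ exists iff $\varphi$ is satisfiable. ∎

## 7 Conclusions

For a bounded number of examples, both boundaries of the space of separating path queries can be listed: the most specific one with polynomial delay, and the most general one in incremental quasi-polynomial time. Incremental polynomial time for the latter would put Dual in P.

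We do not know whether Next($\mathcal Q_p[\bigcirc\Diamond]$) for bounded example sets reduces to Dual, or whether the power of the logarithm in Theorem 6 must grow with the number of negative examples. We have also not treated branching queries with $\bigcirc$. There a conjunction can entail a path query that none of its conjuncts entails, so the proof of Theorem 17 does not apply.
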